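# Partial Majority Gates Can Be Identified in Entropy plus O(1) Expected Queries

Claude

*Autonomous unpublished manuscript*

**Key words:** Analysis of algorithms, upper/lower bounds, entropy, threshold group testing.

## Abstract

A partial Threshold gate has $n$ inputs, of which an unknown set of $k$ is connected. It outputs '1' when at least $t$ connected inputs are set to '1'. We study the expected number of adaptive queries needed to identify the connected set without error, when $k$, $t$, and the distribution of the set are known. For a Majority gate ($k=2t-1$ or $k=2t$), this number exceeds the entropy by at most an absolute constant, for every $n$, every $k$, and every distribution. For general $t$, the largest possible excess is $\Theta(k/\min\{t,k-t+1\})$. In particular, a Las Vegas algorithm identifies a partial Majority gate with $\log_2\binom nk+O(1)$ expected queries for all $k$. Only queries are counted, and computation is unrestricted.

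## 1 Introduction

The *solution set* of a partial gate is the set of its connected inputs. Uehara and Tsuchida [14] asked how closely the number of queries needed to find it can approach the information theoretic bound (see also [15]). For a Threshold gate with $k$ solutions among $n$ inputs, they obtained $\log\binom nk+O(k)$ queries. This is asymptotically optimal for $k=o(n)$, and they left the case of large $k$ open.

In this paper, we ask how many queries are lost, in expectation, by using the gate instead of arbitrary yes/no questions. The solution set may have any known distribution, with arbitrary dependence between the inputs. If its entropy is $H$, unrestricted questions need between $H$ and $H+1$ queries.

The closest earlier bounds lose a constant for each unknown. Gilbert and Moore [7] find one ordered unknown with $H+2$ comparisons. Applying this $k$ times within the reduction of [14] gives $H+2k$ for our problem. The sorting bounds of Fredman [6] and of Moran and Yehudayoff [11] have the same form, as does Hwang's bound for an OR gate [9]. For an OR gate with $k$ proportional to $n$ and $k\le n/2$, Aldridge [1] comes within a factor 1.11 of the counting bound. Dagan, Filmus, Gabizon, and Moran [3] study which restricted sets of questions come within a constant of the entropy.

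The Threshold problem is also known as threshold group testing [4]. Recent work treats nonadaptive tests for a sparse, uniformly random solution set, with a constant threshold [2] or with thresholds chosen by the algorithm [13]. In the latter model, unbounded thresholds attain the counting bound to first order, with small error probability.

Let $\tau=\min\{t,k-t+1\}$. For known $k$ and $t$, we prove the following.

1. For a Majority gate, $H+O(1)$ expected queries suffice for every distribution.
2. For any Threshold gate, $H+O(k/\tau)$ expected queries suffice. For every $k$ and $t$, some distribution requires $H+\Omega(k/\tau)$.
3. Without a distribution, a Las Vegas algorithm asks $\log\binom nk+O(k/\tau)$ expected queries on every solution set.

Thus, for Majority gates, the additive term $O(k)$ drops to a constant, and the Las Vegas version of the large-$k$ problem is settled up to that constant. For OR and AND gates, where $\tau=1$, we obtain no improvement.

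The idea is as follows. A query loses about the square of its bias. When about $d$ inputs are uncertain, a random query can be balanced to about $d^{-1/2}$, and about $d$ queries may pass before $d$ halves. This suggests a constant loss at each of $\log k$ scales. To make the losses summable, we balance a query more finely by exchanging two inputs of nearly equal probability. In the main case, this fails only if the probabilities are concentrated near a few values, and we show that they cannot stay so concentrated for long.

Following the conditional mean as a martingale is in the spirit of stochastic localization [5]. We also use an anti-concentration argument of Halász type [8] and Russo's derivative formula [12].

## 2 Preliminaries

We identify subsets of $\{1,\dots,n\}$ with 0/1 vectors. Logarithms are binary. We write $A\lesssim B$ for $A=O(B)$ with an absolute constant.

**Definition 1** Let $1\le t\le k\le n$. In the problem $\mathsf{P\text{-}Thr}(n,k,t)$, the solution set $S$ is an unknown $k$-set, and a query $Q$ has answer 1 if and only if $|S\cap Q|\ge t$. For a distribution $\mu$ on $k$-sets, $\mathrm{Cost}(\mu,t)$ is the least expected number of queries that identifies $S\sim\mu$ without error. The *redundancy* of the gate is
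$$\mathrm{Red}(k,t)=\sup_{n,\mu}\,\bigl(\mathrm{Cost}(\mu,t)-H(\mu)\bigr).$$

Complementing queries and answers exchanges the thresholds $t$ and $k-t+1$. So we may assume $t=\tau$.

During an algorithm, $\mu$ denotes the current conditional distribution, called the *state*, and $\Pr$ and $\mathrm E$ refer to it. We put
$$p=\mathrm E S,\qquad Y=S-p,\qquad a_x=\min\{p_x,1-p_x\},\qquad a(U)=\sum_{x\in U}a_x .$$
Note that $\sum_xY_x=0$. For a vector $z$, let $z_U$ be $z$ with its entries outside $U$ set to zero.

**Definition 2** For a query $Q$, let $G(Q)=\Pr[|S\cap Q|\ge t]$. Its *bias* is $|G(Q)-\frac12|$. Its *loss* is 1 minus the entropy of its answer. Its *movement* is $v=\mathrm E[Yf]$, where $f=1$ if the answer is 1 and $f=-1$ otherwise.

The loss is at most four times the square of the bias. By the chain rule, the expected number of queries is at most $H(\mu)$ plus the expected total loss.

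A query with two possible answers changes $p$ by $v(f-\mathrm Ef)/\mathrm{Var}f$. The scalar multiplying $v$ has mean 0 and mean absolute value 1. If the bias is at most $\frac14$, then $\langle Q,v\rangle=\mathrm{Cov}(|S\cap Q|,f)$ satisfies
$$\langle Q,v\rangle\ \ge\ \tfrac38\,\mathrm E\bigl||S\cap Q|-t+\tfrac12\bigr|\ \ge\ \tfrac3{16}\,\mathrm E|\langle Q,Y\rangle|. \tag{1}$$

We measure the uncertainty of a state in two ways. With $c$ ranging over all sets, let
$$d=\min_c\mathrm E|S\triangle c|=\sum_xa_x,\qquad \rho^{-3/4}=\max_c\mathrm E\,(1+|S\triangle c|)^{-3/4}.$$
Then $d\le k$, and $\rho\le1+d$ by Jensen's inequality.

A *potential* is a convex function of $\mu$. Its *gain* at a query is its expected increase, which is nonnegative. We use two bounds on gains.

- A potential with values in $[0,1]$ has expected total gain at most 1.
- If $F$ is a convex function of $p$ that is $O(1)$-Lipschitz in $\ell_1$, its expected total gain from a given state onward is at most $\mathrm EF(S)-F(p)\lesssim d$.

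We also use two published results.

*Ordered search* [7]. A random variable $Z$ with finitely many ordered values can be determined by questions "$Z\le z$?" with expected loss at most 2.

*Grothendieck's inequality* [10]. For a real matrix $(m_{ij})$ and vectors $u_j$ of norm at most 1 in a Hilbert space,
$$\sum_i\Bigl\|\sum_jm_{ij}u_j\Bigr\|\le2\max_{|s_i|\le1}\sum_j\Bigl|\sum_is_im_{ij}\Bigr|.$$

## 3 Lower bounds

Shannon's bound gives the following.

**Proposition 1** $\mathrm{Cost}(\mu,t)\ge H(\mu)$. A Las Vegas algorithm for a family $\mathcal A$ of solution sets asks at least $\log|\mathcal A|$ expected queries on some member.

**Theorem 2** $\mathrm{Red}(k,t)\ge k/(16\tau)$.

*Proof.* A distribution on two sets needs one query and can have arbitrarily small entropy. Hence $\mathrm{Red}(k,t)\ge1$, and we may assume $k>16\tau$.

Let $n=k+1$, and let the only non-solution $z$ be uniform. A useful query has $|Q|=\tau$, and its answer is 0 exactly when $z\in Q$. Let $I$ be the index of the first answer 0. At most one value of $z$ gives no such answer, and for it we let $I$ be the number of queries plus one.

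Each value of $I$ has probability at most $\tau/(k+1)$, so $\mathrm EI\ge k/(2\tau)$. The expected number of queries is at least $\mathrm EI-1+H(z\mid I)$. Since $H(I)\le\log(e\,\mathrm EI)$, this exceeds $H(z)$ by at least $\frac12\mathrm EI-3\ge k/(16\tau)$. ∎

## 4 Upper bounds

**Theorem 3** There is an absolute constant $C$ such that, if $k\in\{2t-1,2t\}$, then $\mathrm{Cost}(\mu,t)\le H(\mu)+C$ for every distribution $\mu$ on $k$-sets.

We assume $k\in\{2t-1,2t\}$ until this theorem is proved. We fix $\gamma=10^{-4}$. The constant $\rho_0$ is chosen last, and is large enough for all estimates made under the assumption $\rho>\rho_0$.

First, we describe the random sets from which the queries are selected. Partition the inputs into blocks of size at most two, and give each block a *steering* distribution on its subsets. Independently, each block is *free*, *steered*, or *reserved*, with probabilities $\frac14,\frac14,\frac12$.

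The set $Q_0$ takes each free input by a fair coin, and takes a sample of the steering distribution from each steered block. Each reserved input receives an independent uniform entry time in $(0,1)$. The set $Q_u$ consists of $Q_0$ and the inputs that have entered by time $u$. We call $(Q_u)_{0\le u\le1}$ a *chain*, and write $\mathbf E$ for expectation over it.

If steering selects $x$ with probability $\sigma_x$, then $\mathbf EQ_u(x)=\frac18+\frac u2+\frac{\sigma_x}4$. We put $e_u=Q_u-\mathbf EQ_u$.

**Lemma 4** Statement (a) below fails with probability $O(k^{-200})$. For a fixed event $B$, integer $j$, and set $U$, each of (b) and (c) fails with probability $O(\rho^{-200})$.

(a) Outside an event of $\mu$-probability at most $1/\rho$, we have $|S\cap Q_0|<0.4k$ and $|S\cap Q_1|>0.6k$.

(b) For all $u$, $\ \Pr[S\in B,\ |S\cap Q_u|=j]\le\Pr[B]^{1/3}\rho^{\gamma-1/2}$.

(c) For all $u$, $\ \mathrm E|\langle e_u,Y_U\rangle|\le\rho^\gamma\sqrt{a(U)}$ and $|\langle e_u,U\rangle|\le\rho^\gamma\sqrt{|U|}$.

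Moreover, for each constant $\ell\ge1$ and each vector $z$,
$$\mathbf E\sup_u|\langle e_u,z\rangle|^\ell=O(\|z\|_2^\ell).\tag{2}$$

*Proof.* For fixed $S$, we have $\mathbf E|S\cap Q_0|\le\frac38k$ and $\mathbf E|S\cap Q_1|\ge\frac58k$. So (a) follows from the inequalities of Hoeffding and Markov.

For (2), split the inputs into two families, each meeting every block at most once. Within a family the inputs are independent. After symmetrization and ordering by entry time, the supremum is bounded by a maximum of partial sums with random signs. The inequalities of Doob and Khintchine give (2). Since $\mathrm E\|Y_U\|_2\le\sqrt{a(U)}$, the inequalities of Minkowski and Markov then give (c).

For (b), let $\ell=202/\gamma$, and fix $k$-sets $S_1,\dots,S_\ell$. They divide the inputs into at most $2^\ell$ *cells* according to membership. Let $r_1=k$. For $i\ge2$, let $r_i$ be the distance from $S_i$ to the nearest union of cells of $S_1,\dots,S_{i-1}$.

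For $r\ge1$, the vectors $S_i$ with $r_i\ge r$ are linearly independent on the cells of size at least $r/2^\ell$. Otherwise the last $S_i$ in a dependency would be determined on those cells by its predecessors (or vanish there, if $i=1$), which gives $r_i<r$. Taking the nonzero $r_i$ in decreasing order, we can therefore choose cells $C_i$ with $|C_i|\ge r_i/2^\ell$ and with linearly independent membership patterns.

Condition on everything except the coins of the free inputs. Let $h_i$ be the number of heads in $S_i$, and let $n_i$ be the number of free inputs in $C_i$. Given the coins outside the chosen cells, $(h_1,\dots,h_\ell)$ determines the number of heads in each chosen cell. So any value of this vector has probability $\lesssim\prod_i(1+n_i)^{-1/2}$. By the inequalities of Hölder and Hoeffding, this product has expectation $\lesssim k^{-1/2}\prod_{i\ge2}(1+r_i)^{-1/2}$.

Suppose that all the counts $|S_i\cap Q_u|$ equal $j$ at some time. Then they do so when the last of them first reaches $j$. If that is the count of $S_1$, then $h_1$ determines this time, and hence determines $h_2,\dots,h_\ell$. Also, $h_1$ lies in a fixed interval of length $2\rho\sqrt k$, except with probability $2e^{-2\rho^2}$. So this event has probability
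$$\lesssim\rho\prod_{i\ge2}(1+r_i)^{-1/2}+e^{-2\rho^2}.$$

Now draw the $S_i$ independently from $\mu$. For every $c$, Hölder's inequality gives
$$\mathrm E[(1+|S\triangle c|)^{-1/2};B]\le q,\qquad q=\Pr[B]^{1/3}\rho^{-1/2}.$$
Each $r_i$ with $i\ge2$ is a minimum of $O(1)$ such distances. Let $Z$ be the supremum over $u$ of the left side of (b). Using symmetry, and integrating from $S_\ell$ down to $S_1$, we get $\mathbf EZ^\ell\lesssim\rho^{3/2}q^\ell$. Markov's inequality gives (b). ∎

We call a chain *typical* if it satisfies (a), satisfies (b) for the sure event and all $|j-t|\le\rho$, and satisfies (c) for a prescribed list of at most $\rho$ sets. A chain is typical except with probability $O(\rho^{-100})$.

Let $\rho>\rho_0$, and let $Q^*$ be the first set on a typical chain with $G\ge\frac12$. By (b), its bias is at most $\rho^{\gamma-1/2}$. Suppose that $Q$ has bias at most $\frac14$ and is a set on this chain, possibly with one input added. Then (b) and (1) give
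$$\langle Q,v\rangle\gtrsim\rho^{1/2-\gamma}.\tag{3}$$

Second, we treat the states in which $\rho$ is bounded, or is much smaller than $d$.

**Lemma 5** If $\rho\le\rho_0$, there is a procedure with expected loss $O(1)$ that identifies $S$ with probability $\Omega(1)$, and otherwise reports failure.

*Proof.* Let $c$ attain the maximum defining $\rho$, and let $r=\lceil3\rho_0\rceil$. Then $\Pr[|S\triangle c|\le r]\ge\frac12\rho_0^{-3/4}$.

Suppose $k\le10r$. We follow [14]. An ordered search on prefixes finds the $t$-th solution $x$. A set before $x$ contains a solution exactly when deleting it from $\{1,\dots,x\}$ gives the answer 0. A set after $x$ contains a solution exactly when adding it to $\{1,\dots,x-1\}$ gives the answer 1. So $k-1$ further ordered searches find $S$.

Suppose $k>10r$. If $|S\triangle c|\le r$, a random $t$-subset of $c$ lies in $S$ with probability at least $4^{-r}$. Fix a $t$-subset $T$ for which $\Pr[T\subseteq S,\ |S\triangle c|\le r]=\Omega(1)$, and query it. If the answer is 0, report failure.

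Otherwise at most $t$ solutions remain unknown. By adding a suitable number of elements of $T$, any question "$|S\cap Q|\ge j$?" now takes at most one query. Ask whether $|S\triangle c|\le r$, which is a question of this form. If not, report failure. If so, at most $r+2$ ordered searches list $S\setminus c$ and $c\setminus S$. ∎

**Lemma 6** If $\rho>\rho_0$ and $d>10^4\rho$, some query has loss at most a constant times its gain in the bounded potential $\rho^{-15/16}+(1+d)^{-1/2}$.

*Proof.* Both terms are convex in $\mu$. Let $c$ attain the maximum defining $\rho$, and put $R=|S\triangle c|$. Use singleton blocks with $\sigma=c$. Then
$$|S\cap Q_u|=\text{(a term independent of }S)-R/8+\langle e_u,S-c\rangle .$$
Write $\xi(S)$ for the last term at the set $Q^*$. By (2), some typical chain has $\mathrm E[\xi^2/(1+R)]\lesssim1$. Query its $Q^*$. The loss is $\lesssim\rho^{2\gamma-1}$. For some number $z$, the answer is 1 exactly when $R-8\xi\le z$.

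Suppose $z\le16\rho$. A set with answer 1 and $R\ge32\rho$ has $\xi\ge R/16$, and so $R\lesssim\xi^2/(1+R)$. Hence $d\le40\rho$ after the answer 1. The term $(1+d)^{-1/2}$ gains $\Omega(\rho^{-1/2})$.

Suppose $z>16\rho$. A set with answer 0 and $R\le8\rho$ has $|\xi|>\rho$, and so $(1+R)^{-3/4}\lesssim\rho^{-7/4}\xi^2/(1+R)$. Hence the answer 0 at least halves $\mathrm E(1+R)^{-3/4}$. By strict convexity of the power $5/4$, the term $\rho^{-15/16}$ gains $\Omega(\rho^{-15/16})$. ∎

Third, we treat the *regular* states, in which $\rho>\rho_0$ and $d\le10^4\rho$. The *scale* of such a state is the power of two $N$ with $N\le d<2N$. Thus $\rho=\Theta(N)$ and $N\le k$. We set
$$\theta=N^{-2},\quad b=\frac{100N}k,\quad\delta=\frac1{\lceil N^{5\gamma}\rceil},\quad\eta=N^{-1/2-3\gamma},\quad W=N^{0.98},\quad\zeta=N^{-0.01}.$$
Let $V_0=\{x:p_x<\theta\}$ and $V_1=\{x:b<1-p_x<\theta\}$. Let $V=V_0\cup V_1$, and let $D$ be the set of the other inputs. A vector $s\in[-1,1]^n$ is *admissible* if it is constant on $V_0$ and constant on $V_1$. With maxima over admissible $s$, define
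$$\|v\|=\max_s\langle s,v\rangle=\|v_D\|_1+|\langle V_0,v\rangle|+|\langle V_1,v\rangle|,\qquad\Lambda=\max_s\mathrm E|\langle s,Y\rangle|.$$

We record one counting fact:
$$\text{if }k>100N/\delta,\text{ then at least }0.9k\text{ inputs have }1-p_x\le b/2,\text{ and }|V_1|\le k/50.\tag{4}$$
Indeed, the inputs with $p_x\le1-\delta$ contribute at most $d/\delta<k/50$ to $\sum_xp_x=k$. At most $k/25$ inputs have $a_x>b/2$, and at most $k/50$ have $a_x>b$.

**Lemma 7** In any algorithm, consider the queries of bias at most $\frac14$ asked at scale $N$. In expectation, the sum of $\sum_xa_x^{\gamma-1}v_x^2$ over these queries is $O(N)$, and the sum of $\|v\|^2$ is $O(N^{2+2\gamma})$. Terms with $a_x=0$ are omitted.

*Proof.* We count gains from the first state of scale $N$ onward. Each query under consideration multiplies any probability by at most 4. So the Lipschitz potential $\sum_x(p_x^{1+\gamma}+(1-p_x)^{1+\gamma})$ gains $\gtrsim\sum_xa_x^{\gamma-1}v_x^2$. This proves the first claim.

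We bound $\|v\|$ in three parts. By Cauchy–Schwarz,
$$\Bigl(\sum_{a_x\ge\theta}|v_x|\Bigr)^2\lesssim N^{1+2\gamma}\sum_xa_x^{\gamma-1}v_x^2 .$$

The remaining inputs of $D$ form a set $U$ with $|U|\le2k$ and $1-p_x\le b$ on $U$. Take $\psi$ with $\psi'(z)=\min\{z/(4b),1\}$. The Lipschitz potential $\sum_x\psi(1-p_x)$ gains at least $\sum_{x\in U}v_x^2/(8b)\gtrsim\|v_U\|_1^2/N$. Thus the claimed bound holds for $\|v_D\|_1^2$.

Finally, let $c=\{x:p_x>\frac12\}$. The quantity $\mathrm E|S\triangle c|$ equals $d$ before the query, and bounds $d$ from above afterwards. Its change has mean absolute value
$$h=|\langle V_0,v\rangle-\langle V_1,v\rangle+O(\|v_D\|_1)|.$$
So the potential $N/(N+d)$ gains $\gtrsim h^2/N^2$, and the expected sum of $h^2$ is $O(N^2)$. Since $\sum_xv_x=0$, we also have $|\langle V_0,v\rangle+\langle V_1,v\rangle|\le\|v_D\|_1$. The second claim follows. ∎

The next lemma produces a query of bias well below $N^{-1/2}$. A *pair* $(x,y)$ consists of two inputs with $0\le p_x-p_y\le\delta$. We allow $y$ to be an *imaginary* input, which is never a solution and has no effect on a query. The pair is *thin* if $a_x,a_y<\theta$. It is *pivotal* at $Q$ if $x,y\notin Q$ and exactly one of $G(Q+x)$ and $G(Q+y)$ is at least $\frac12$. If $L(Q)$ is the event $|S\cap Q|=t-1$, then
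$$G(Q+x)-G(Q+y)=\mathrm E[S_x-S_y;L(Q)].\tag{5}$$

A *matching* is a set of disjoint pairs with the following two properties.

- The real inputs in its non-thin pairs belong to $D$.
- The vector $s$ on the real inputs, with $+1$ at each $x$, $-1$ at each $y$, and 0 elsewhere, is admissible.

Its *weight* is $\sum(p_x-p_y)$. A chain *for the matching* has the pairs and the remaining singletons as blocks. It steers each pair to $\{x\}$ with some common probability $\beta$ and to $\{y\}$ otherwise. It steers each singleton by a fair coin.

**Lemma 8** Suppose that a regular state has $\Lambda\le N^{1/2+3\gamma}$, and that no thin pair is pivotal at any set. Consider a matching of weight at least $W$. Then some typical chain for the matching contains a set $Q$ at which one of its pairs is pivotal with $|G(Q+x)-G(Q+y)|\le\eta$.

*Proof.* We show that there are many pivotal pairs on average, and then that only few can have a large difference (5).

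*Step 1: counting pivotal pairs.* For a reserved input $z$, let $Q^z$ be the set just before $z$ enters. Let $M$ be the sum of $p_z$ over the reserved $z$ with $G(Q^z)<\frac12$. Under Lemma 4(a), we have $\langle Q_0,p\rangle+M=\langle Q^*,p\rangle$. Markov's inequality, applied at $Q^*$ and at its predecessor, gives
$$|\langle Q^*,p\rangle-t|\le2\sup_u\mathrm E|\langle Q_u,Y\rangle|.$$
The vector $\mathbf EQ_u$ is a constant vector plus $(\beta-\frac12)s/4$. By (2) and the bound on $\Lambda$,
$$\mathbf EM=t-\mathbf E\langle Q_0,p\rangle+O(N^{1/2+3\gamma}).$$
As $\beta$ goes from 0 to 1, $\mathbf E\langle Q_0,p\rangle$ increases by at least $W/4$. Fix $\beta$ with $\frac{d}{d\beta}\mathbf EM\le-W/5$.

This derivative is $\frac14$ times the sum, over the pairs, of the expected change in $M$ when the pair is switched from $\{y\}$ to $\{x\}$. In absolute value, that change is at most the sum of $p_z$ over those $z$ for which the pair is pivotal at $Q^z$, in the chain with the pair deleted. With probability $\frac1{16}$, independently of the other blocks, the pair is free and contributes nothing to the chain. So, if $\mathrm{piv}(Q)$ counts the pairs of the matching that are pivotal at $Q$, then
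$$\mathbf E\sum_zp_z\,\mathrm{piv}(Q^z)\ge W/20.\tag{6}$$

Call $Q$ *critical* if $G(Q)<\frac12\le G(Q)+\Pr L(Q)$. Only critical sets contribute to (6). For such a set, $t-1$ is a median of $|S\cap Q|$, so $|\langle Q,p\rangle-t+1|\le2d$. Hence, on every chain, the sum of $p_z$ over critical $Q^z$ is $O(N)$. At most $2N^3$ pairs are non-thin. Therefore atypical chains contribute $o(1)$ to (6).

Assume that the lemma fails. For critical $Q$ with $\Pr L(Q)>\eta$, let
$$\omega(Q)=\mathbf E\Bigl[\sum_{z:\,Q^z=Q}p_z\ ;\ \text{the chain is typical}\Bigr],$$
and let $\omega(Q)=0$ otherwise. By (5) and (6),
$$\sum_Q\omega(Q)\,\mathrm{piv}(Q)\gtrsim W.\tag{7}$$

*Step 2: the total mass of $\omega$.* Put $\alpha=\rho^{\gamma-1/2}$. Condition on $Q_0$ and $Q_1$ satisfying Lemma 4(a), and on the chain up to a critical set $Q$ with $\eta<\Pr L(Q)\le\alpha$. The next input $z$ is uniform among the $m$ remaining ones, so the mean of $p_z$ is at most $k/m$.

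Outside probability $1/\rho$, each $S$ in $L(Q)$ contains at least $k/10$ of the remaining inputs. So the mean increase of $G$ is at least $\eta k/(20m)$. On any chain, the increases at such steps add up to at most $2\alpha$, because they occur within $[\frac12-\alpha,\frac12+\alpha]$. Hence
$$\sum_Q\omega(Q)\le40\alpha/\eta\lesssim N^{4\gamma}.$$

*Step 3: few sets are often in $L(Q)$.* Let $B$ consist of the $S$ with $\omega\{Q:S\in L(Q)\}>N^{-0.1}$. This event does not depend on the sampled chain, so Lemma 4(b) applies to it. The chains violating that bound carry $\omega$-mass $O(N^{-99})$. Thus
$$N^{-0.1}\Pr B\le\sum_Q\omega(Q)\Pr[B\cap L(Q)]\lesssim N^{5\gamma-1/2}\Pr[B]^{1/3}+N^{-99}\Pr B .$$
It follows that $\Pr B\lesssim N^{-0.59}=o(\eta)$.

*Step 4: few pairs have a large difference.* Let $g_x(Q)=\mathrm E[Y_x;L(Q)\setminus B]$. Apply Grothendieck's inequality to the matrix $(\mu(S)Y_x(S))$ with $x\in D$ and $S\notin B$. As vectors, take the indicators of $\{Q:S\in L(Q)\}$ in $L^2(\omega)$, which have norm at most $N^{-0.05}$. With Cauchy–Schwarz and Step 2, we get
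$$\sum_Q\omega(Q)\sum_{x\in D}|g_x(Q)|\lesssim N^{2\gamma}N^{-0.05}\Lambda\le N^{0.45+5\gamma}.$$

If $\omega(Q)>0$, the difference (5) is within $\delta\alpha+2\Pr B=o(\eta)$ of $g_x(Q)-g_y(Q)$. By our assumption, each pivotal pair therefore has $|g_x(Q)|+|g_y(Q)|\ge\eta/2$. So the left side of (7) is $O(N^{0.95+8\gamma})=o(W)$, a contradiction. ∎

We now define the *standard matching*. Divide $[0,1]$ into intervals of length $\delta$, and divide $D$ into *classes* according to the interval containing $p_x$.

- In the lowest class, pair each input with its own imaginary input, and let the *center* be 0.
- In each other class, pair the $i$-th largest probability with the $i$-th smallest, and let the *center* be a median.

The weight of this matching is the sum, over $x\in D$, of the distance from $p_x$ to its center. The next lemma will show that this weight is seldom small.

**Lemma 9** There are $O(N^{20\gamma})$ convex functions of $p$, each 1-Lipschitz in $\ell_1$ and depending only on $n,k,N$, with the following property. Suppose that a regular state of scale $N$ has $\Lambda\le N^{1/2+3\gamma}$ and $a(V)\le3W$, and that its standard matching has weight less than $W$. Then some query of bias $O(N^{\gamma-1/2})$ gains $\Omega(N^{-17\gamma}/\zeta)$ in one of these functions.

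*Proof.* Give the highest class the unit $w=N/k$, and give the intermediate classes the unit $w=1$. The center of the highest class is at least $1-b$. This follows from (4) if $k>100N/\delta$, and from $\delta\le b$ otherwise.

The *core* of a class other than the lowest consists of its inputs whose probability is within $\zeta w$ of the center. Every core $K$ satisfies $w|K|\lesssim N/\delta$, and $a_x\lesssim w$ on $K$. The set $U$ of all inputs outside the cores has $a(U)\lesssim W/\zeta=N^{0.99}$.

Use singleton blocks with $\sigma_x=\frac12$. Take a chain that is typical for $U$ and all the cores, and query $Q^*=Q_u$. By (3), $\langle e_u,v\rangle=\langle Q^*,v\rangle\gtrsim N^{1/2-\gamma}$. By Lemma 4(c), the set $U$ contributes only $O(N^{0.495+\gamma})$. So some core $K$ has $\langle e_u,v_K\rangle\gtrsim N^{1/2-6\gamma}$. By Lemma 4(c) again,
$$a(K)\gtrsim N^{1-14\gamma},\qquad\text{and hence}\qquad|K|\gtrsim N^{1-14\gamma}/w.$$

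Let $q$ be the vector supported on $K$ that equals $Q^*$ minus its average over $K$. On $K$, it differs from $e_u$ by a constant of size $O(N^\gamma/\sqrt{|K|})$. Since $|\langle K,v\rangle|\le\Lambda$, we obtain
$$\langle q,v\rangle\gtrsim N^{1/2-6\gamma},\qquad\sum_xq_x=0,\qquad|q_x|\le1.$$

Our functions are
$$F_{w,m}(p)=\max\Bigl\{\langle z,p\rangle-4\zeta w\|z\|_2^2\ :\ z\in[0,1]^n,\ \sum_xz_x=m\Bigr\}.$$
Here $w\in\{1,N/k\}$, and $m\in[0,n]$ ranges over the multiples of $N^{1-15\gamma}/w$ within $O(N/(\delta w))$ of $k$. There are $O(N^{20\gamma})$ such functions, and they are convex and 1-Lipschitz.

For a real $\lambda$, let $z_x$ be $(p_x-\lambda)/(8\zeta w)$ truncated to $[0,1]$. By the Lagrange conditions, $z$ is the maximizer for $m=\sum_xz_x$. Let $\lambda$ range from $5\zeta w$ below the center of $K$ to $3\zeta w$ below it. Then $z_x\in[\frac14,\frac34]$ on $K$, and $m$ sweeps an interval of length at least $|K|/4$.

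For an intermediate class, $z_x$ is the integer nearest to $p_x$ whenever $a_x\le\delta/2$, so $|m-k|\lesssim N/\delta$. For the highest class, $\lambda>\frac12$, so $|m-k|\le k=N/w$. Hence one of the listed values of $m$ occurs. Fix it and its maximizer $z$.

For $0\le h\le\frac14$, both $z+hq$ and $z-hq$ are feasible. After the query, use the one that is better for the new $p$. Since $p_x-8\zeta wz_x$ is constant on $K$, the gain of $F_{w,m}$ is at least
$$h\langle q,v\rangle-4\zeta wh^2|K|.$$
Taking $h$ to be a small constant times $N^{-1/2-11\gamma}/\zeta$ proves the lemma. ∎

*Proof of Theorem 3.* The algorithm halts when $S$ is determined. If $\rho\le\rho_0$, it runs the procedure of Lemma 5. If $\rho>\rho_0$ and $d>10^4\rho$, it asks the query of Lemma 6. In a regular state, it follows the first applicable case below.

The procedure of Lemma 5 is called $O(1)$ times in expectation, so these calls lose $O(1)$. The queries of Lemma 6 also lose $O(1)$ in total. We show that each remaining case has expected total loss $O(N^{-2\gamma})$ at scale $N$.

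*Case 1: $\Lambda>N^{1/2+3\gamma}$.* Let $s$ attain $\Lambda$. Use singleton blocks with $\sigma_x=(1+s_x)/2$, and query $Q^*=Q_u$ on a chain that is typical for the set of all inputs. We have $\langle Q^*,Y\rangle=\frac18\langle s,Y\rangle+\langle e_u,Y\rangle$, and the last term has mean absolute value $O(N^{1/2+\gamma})$. By (1), $\|v\|\ge\langle s,v\rangle\gtrsim\Lambda$. Lemma 7 bounds the expected number of these queries by $O(N^{1-4\gamma})$. Each loses $O(N^{2\gamma-1})$.

*Case 2: some thin pair $(x,y)$ is pivotal at some $Q$.* Let $\varepsilon=|G(Q+x)-G(Q+y)|\le2\theta$. Both queries have bias at most $\varepsilon$. Their values of $v_x-v_y$ differ by
$$2\,\mathrm E[(Y_x-Y_y)(S_x-S_y);L(Q)]\ge2(1-\delta)\,\mathrm E[|S_x-S_y|;L(Q)]\ge\varepsilon.$$
Ask one of them for which $\max\{|v_x|,|v_y|\}\ge\varepsilon/4$. Its loss is $\lesssim\theta^{1-\gamma}\sum_za_z^{\gamma-1}v_z^2$. By Lemma 7, the expected total is $O(N^{2\gamma-1})$.

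If neither case applies, then $a(V)\le3W$. To see this, match $V_0$ with imaginary inputs, which gives weight $a(V_0)$. If $V_1$ is nonempty, use (4) to match it with inputs having $1-p_x\le b/2$, which gives weight at least $a(V_1)/2$. Both matchings consist of thin pairs. By Lemma 8, both have weight less than $W$.

*Case 3: the standard matching has weight at least $W$.* Apply Lemma 8 with chains typical for $V$, and query $Q+x$. Its bias is at most $\eta$. Replace its entries on $V$ by those of $\mathbf EQ_u$. This gives an admissible vector, and changes its inner product with $v$ by $O(N^\gamma\sqrt W)$. So (3) gives $\|v\|\gtrsim N^{1/2-\gamma}$. Lemma 7 bounds the expected number of these queries by $O(N^{1+4\gamma})$. Each loses $O(N^{-1-6\gamma})$.

*Case 4: otherwise.* Ask the query of Lemma 9. From the first state of scale $N$ onward, its potentials have expected total gain $O(N^{1+20\gamma})$. So the expected number of these queries is $O(\zeta N^{1+37\gamma})$, and their expected total loss is $O(N^{39\gamma-0.01})$.

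The sum of $N^{-2\gamma}$ over the powers of two converges. Hence the expected total loss is bounded by an absolute constant. In particular, the algorithm halts with probability 1. ∎

Finally, we pass to an arbitrary threshold.

**Theorem 10** For all $1\le t\le k$ and every distribution $\mu$ on $k$-sets, $\mathrm{Cost}(\mu,t)\le H(\mu)+O(k/\tau)$.

*Proof.* Assume $t=\tau$. If $k=2\tau-1$, apply Theorem 3. Otherwise $k\ge2\tau$. By querying intervals, one ordered search finds the $\tau$-th solution after a given position, and similarly before one. With $O(k/\tau)$ searches, we find the solutions numbered $\tau,2\tau,\dots$ from the left, and those numbered $\tau$ and $2\tau$ from the right.

These positions give $O(k/\tau)$ intervals that cover $S$ and contain exactly $2\tau$ solutions each. On each interval the gate is a Majority gate. Apply Theorem 3 to the intervals in turn, using the current conditional distribution of the solutions in that interval. Every search and every application has expected loss $O(1)$. ∎

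We collect the results of Sections 3 and 4.

**Corollary 11**

(1) $\mathrm{Red}(k,t)=\Theta(k/\tau)$ for all $1\le t\le k$.

(2) For every known family $\mathcal A$ of $k$-sets and known $t$, a Las Vegas algorithm identifies each member with at most $\log|\mathcal A|+O(k/\tau)$ expected queries.

(3) The Las Vegas complexity of $\mathsf{P\text{-}Thr}(n,k,t)$ is $\log\binom nk+O(1)$ when $\tau=\Omega(k)$. It is $(1+o(1))\log\binom nk$ when $\tau\to\infty$ and $k\le(1-\epsilon)n$ for a fixed $\epsilon>0$.

(4) If the algorithm may choose the threshold of each query, then $H(\mu)+O(1)$ expected queries suffice for every known distribution $\mu$ on sets of arbitrary sizes.

*Proof.* Part (1) combines Theorems 2 and 10. For (2), apply Theorem 10 to the distributions with support $\mathcal A$, and use the minimax theorem. Part (3) follows from (2), Proposition 1, and $\log\binom nk\ge k\log\frac nk$. For (4), find $|S|$ by an ordered search, and then apply Theorem 3. ∎

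## 5 Concluding Remarks

We leave two problems. The first is whether a deterministic algorithm identifies a partial Majority gate with $\log\binom nk+O(1)$ queries in the worst case. Our proof does not give this, because the worst-case loss of a query is linear in its bias, while its expected loss is quadratic. The second is whether the bound of Corollary 11(3) can be attained in polynomial time and with a moderate constant. Our algorithm works with the entire conditional distribution, and the constant from its analysis is extremely large.
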